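# The Pass Complexity of Local Update Policies for Differentially Private Set Union

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private set union, each user holds at most $\Delta_0$ items and we want to release as many items as possible. The update policies of Gopi et al. stop users from wasting their budget on very popular items. We ask whether a policy can also stop them from wasting it on items that nobody else holds. We study *local* algorithms, in which a user reads and writes only its own state and the states of its own items, and we require privacy for every fixed order of the users.

Fix $\varepsilon\le1$, let $\delta=\Delta_0^{-\Theta(1)}$, and suppose we want to release items with $\mathrm{polylog}(\Delta_0)$ holders whenever each user shares at most one item with others. Deterministic policies that ignore names, followed by the usual noise and threshold, need $\Omega(\log\Delta_0/\log\log\Delta_0)$ passes over the users. We give such a policy with $O(\log\Delta_0)$ passes. For arbitrary private local algorithms, $\Theta(\log\log\Delta_0)$ passes are necessary and sufficient. The lower bounds allow sequential passes and unlimited state, while both algorithms can run each pass in parallel.

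## 1 Introduction

Vocabulary extraction, $n$-gram discovery and the release of keys in SQL queries all require publishing part of a union of private sets. The data in these applications has a long tail, with many items belonging to a single user. A private algorithm can almost never release such an item, so any budget spent on it is lost.

A *database* is a finite list of named users. User $i$ holds a subset $W_i$ of an infinite universe, with $|W_i|\le\Delta_0$. Two databases are *neighbors* if one is obtained from the other by deleting a user and keeping the order of the rest. Throughout, $\Delta_0\ge2$, $0<\varepsilon\le1$, $0<\delta<1/2$ and $p\in\{1,2\}$.

**Definition 1.1 (Differential privacy [DR14]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in\mathcal S]\le e^\varepsilon\Pr[\mathcal A(D')\in\mathcal S]+\delta$ for all neighbors $D,D'$ and all events $\mathcal S$.

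An item is *shared* if it has at least two holders, and a *singleton* if it has one. A user is *$m$-light* if it holds at most $m$ shared items. A database is $m$-light if all its users are.

**Problem 1.1 (Set union with a long tail).** Design an algorithm that is $(\varepsilon,\delta)$-DP on all databases, outputs a subset of $\bigcup_iW_i$, and has a small *quorum* on $m$-light databases. The quorum is the least integer $g$ such that, in every $m$-light database, each item with at least $g$ holders is released with probability at least $1/2$.

The simplest instance is the *sunflower* $S_g$. It has $g$ users with $\Delta_0$ items each. One item, the *core*, is common to all of them, and the rest are singletons.

Gopi, Gulhane, Kulkarni, Shen, Shokouhi and Yekhanin [GGK+20] introduced contractive update policies for set union. They asked whether better policies exist and whether policies can be parallelized. They also found no clear benefit from a second pass in their experiments. We address these three points for local algorithms (Definition 1.2) on Problem 1.1. Our contributions are:

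- We bound, on every database, the weight that a one-pass anonymous policy (Definition 1.3) can give an item. On sunflowers, uniform weighting already attains the bound.
- We determine the number of passes needed for a $\mathrm{polylog}(\Delta_0)$ quorum on $1$-light databases, as in the table below. Here $\varepsilon$ is fixed and $\delta=\Delta_0^{-\Theta(1)}$.

| Class of algorithms | Passes necessary | Passes sufficient |
|---|---|---|
| Anonymous policy, then noise and threshold | $\Omega(\log\Delta_0/\log\log\Delta_0)$ | $O(\log\Delta_0)$ |
| Any private local algorithm | $\Omega(\log\log\Delta_0)$ | $O(\log\log\Delta_0)$ |

Without privacy, one pass finds all shared items. So these lower bounds are caused by privacy.

### 1.1 Baseline algorithms

The framework of [GGK+20] builds a weighted histogram $H$ of $\ell_p$-sensitivity at most $1$. It adds Laplace ($p=1$) or Gaussian ($p=2$) noise and releases the items above a threshold $\rho=O(\varepsilon^{-1}\log(\Delta_0/\delta))$. An item of weight at most $1$ is released with probability at most $\delta$.

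In Weighted Laplace and Weighted Gaussian, user $i$ adds $|W_i|^{-1/p}$ to each of its items. The core of $S_g$ gets weight $g\Delta_0^{-1/p}$, so the quorum is about $\rho\Delta_0^{1/p}$. It is tempting to discard the singletons first. But one new user can turn $\Delta_0$ singletons into shared items, and thereby change the allocations of $\Delta_0$ other users.

**Related Work:** Swanberg, Desfontaines and Haney [SDH23] and Chen, Cohen-Addad, Epasto and Zadimoghaddam [CCEZ25] give parallel set union algorithms that use a few rounds. These are local algorithms in our sense, so Theorem 1.4 applies to them. Dick et al. [DKK+25] and Harrison and Manurangsi [HM26] prove limits on utility for unrestricted algorithms, which do not concern passes.

Kulkarni [Kul26] shows that the $\ell_1$-descent policy of [GGK+20] is not $\ell_2$-contractive. We do not use that policy. He also observes that a symmetric policy with $\ell_2$-budget $1$ gives at most $1/\sqrt t$ to each of $t$ fresh items. This is the one-user case of Theorem 1.1. Epasto, Lyu and Manurangsi [ELM26] show that user-level privacy can force a streaming algorithm to use more memory. Our bounds hold with unlimited memory. We know of no earlier lower bound on passes or rounds for private set union.

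### 1.2 Our techniques

**Definition 1.2 (Local algorithm).** An *$r$-pass local algorithm* keeps a state, of any size, for each user and each item. In each of $r$ passes, the users take turns in list order. On its turn, a user reads and rewrites its own state and the states of its items. The final state of an item determines its weight, or whether it is released. The rules may use names and a common secret random seed. They do not see positions in the list or its length.

Locality here restricts the computation, and the curator is still trusted. The analysis of [GGK+20] also proves privacy for every fixed order. Their general definition lets a policy read the whole histogram, but each of their concrete policies is local and has the following further property.

**Definition 1.3 (Anonymous policy).** An *anonymous policy* is a deterministic local algorithm that computes weights and ignores names. All items start in one state, and so do all users. A user's new state depends only on its old state and the multiset of states of its items. An item's new state depends only on these and on its own old state.

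Our first result says that one pass cannot save any of the budget spent on singletons.

**Theorem 1.1 (One pass).** Let a one-pass anonymous policy have $\ell_p$-sensitivity at most $1$. For every database and item $u$,
$$H[u]\le\sum_{i:\,u\in W_i}(1+k_i)^{-1/p},$$
where $k_i$ is the number of items of $W_i\setminus\{u\}$ that no earlier user holds.

In a second pass every user knows which of its items are singletons. Nevertheless, any constant number of passes leaves the quorum polynomial in $\Delta_0$.

**Theorem 1.2 (Bounded sensitivity implies many passes).** An $r$-pass anonymous policy with $\ell_p$-sensitivity at most $1$ gives the core of $S_g$ weight at most
$$g\,(g\log_2\Delta_0)^{2r-2}\,(4/\Delta_0)^{1/p}.$$

A user who affects $M$ items equally changes each by at most $M^{-1/p}$. We bring a user into this position by repeatedly doubling the number of items it affects. To an anonymous policy, a doubling looks the same as attaching a mirror image of the database on the far side of that user. We remove the mirror image recursively, and the recursion ends when it is too far away to matter. Indistinguishability arguments for anonymous networks go back to Angluin [Ang80]. Kuhn, Moscibroda and Wattenhofer [KMW16] prove round bounds of the same order for approximate covering problems.

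**Theorem 1.3 (A policy that ignores singletons).** Let $m\ge1$ and $T=\lceil8\ln\Delta_0\rceil$. There is a $(T+1)$-pass anonymous policy with $\ell_p$-sensitivity at most $1$ such that, in every database, an item with $\ell$ holders who are $m$-light has weight at least
$$\frac{\ell-2}{2(T+1)(8m)^{1/p}}.$$

With Gaussian noise, the quorum on $m$-light databases is $O(\rho\sqrt m\log\Delta_0)$. The proof uses the contraction principle of [GGK+20], applied to weights on the users instead of the items. The multiplicative update resembles those used for distributed packing programs [LN93, AK08].

We then drop both anonymity and the histogram.

**Theorem 1.4 (Privacy implies many passes).** Let $K=\min\{\Delta_0,(\varepsilon/\delta)^2\}$. Every $(\varepsilon,\delta)$-DP $r$-pass local algorithm has quorum greater than $\frac1{15}K^{3^{1-2r}}$ on $1$-light databases. For $r=1$, the quorum is at least $\sqrt{\lfloor K\rfloor}/(8\varepsilon)$.

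**Theorem 1.5 (Noise between passes helps).** For all $r\ge1$ and $1\le m\le\Delta_0$, there is an $(\varepsilon,\delta)$-DP $r$-pass local algorithm whose quorum on $m$-light databases is
$$O\!\left(\frac{m^2r^2}{\varepsilon^2}\,\log^2\!\Big(\frac{r\Delta_0}{\varepsilon\delta}\Big)\,\Delta_0^{2^{1-r}}\right).$$

Theorem 1.4 replaces sensitivity by a tracing test in the spirit of [BUV14]. Theorem 1.5 removes users who overlap with many others, as in degree truncation for node privacy [KNRS13]. Each pass roughly takes the square root of the degree bound, a pattern familiar from parallel graph algorithms [GGKMR18].

## 2 Preliminaries

Histograms are zero outside $\bigcup_iW_i$. The $\ell_p$-sensitivity of $H$ is the supremum of $\|H(D)-H(D')\|_p$ over neighbors. We write $D-w$ for $D$ with user $w$ deleted.

**Proposition 2.1 (Gaussian mechanism [DR14]).** Let $\varepsilon_0<1$ and $\sigma\ge\sqrt{2\ln(1.25/\delta_0)}/\varepsilon_0$. Adding independent $\mathcal N(0,\sigma^2N)$ noise to each coordinate of a function of $\ell_2$-sensitivity $\sqrt N$ is $(\varepsilon_0,\delta_0)$-DP.

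**Proposition 2.2 ([GGK+20]; [CCEZ25, Theorem 3.3]).** Let $H$ have $\ell_2$-sensitivity at most $1$, and let $\sigma$ make the Gaussian mechanism $(\varepsilon,\delta/2)$-DP at this sensitivity. Add $\mathcal N(0,\sigma^2)$ to the weight of each item in the union, and release those above $\rho=1+\sigma\Phi^{-1}((1-\delta/2)^{1/\Delta_0})$, where $\Phi$ is the standard normal distribution function. This is $(\varepsilon,\delta)$-DP.

We view a database as a bipartite graph of users and items. An *isomorphism* preserves this graph and the order of the holders of each item. Turns of users with disjoint sets commute. So, for a fixed seed and fixed names, an item's final state depends only on its connected component and on the order of the holders of each item in that component.

**Lemma 2.1.** Fix the seed of an $r$-pass local algorithm, and suppose that deleting $w$ changes the final state of $u$. Then there is a sequence of users from $w$ to a holder of $u$ in which consecutive users share an item and at most $r-1$ steps go backward in the list.

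*Proof.* A turn of a user other than $w$ can differ between the two runs only if it reads a differing state. That state was last written in an earlier turn that also differs or that belongs to $w$. Trace these turns back from $u$ to $w$. Read in the order of time, each backward step in the list requires a new pass. ∎

**Lemma 2.2.** Assign types to the users and items of one or two databases, with the user types totally ordered. Suppose that:

1. users of the same type hold equally many items of each type;
2. the types of an item's holders, in list order, form a strictly increasing sequence that depends only on the item's type.

Then an anonymous policy gives equal weights to items of the same type.

*Proof.* By (2), sorting the users by type does not change the result. Users of one type have disjoint sets, so we may let them act simultaneously. By (1), (2) and anonymity, each such step preserves the property that objects of the same type have the same state. ∎

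## 3 Bounded sensitivity implies many passes

### 3.1 One pass

*Proof of Theorem 1.1.* Let $i_1,\dots,i_c$ be the holders of $u$, in order. We first separate their histories. For each $a$, let $D_a$ be a copy, on its own copy of the universe, of the list of users preceding $i_a$. After all these lists, place users $v_1,\dots,v_c$. User $v_a$ holds a new common item $u^*$ and the $a$-th copy of $W_{i_a}\setminus\{u\}$. By induction on $a$, user $v_a$ reads the same states as $i_a$ did. Hence $u^*$ gets weight $H[u]$.

Let $h_a$ be the weight of $u^*$ when $v_1,\dots,v_{a-1}$ are deleted. Then $h_1=H[u]$ and $h_{c+1}=0$. In the database defining $h_a$, user $v_a$ finds $1+k_{i_a}$ untouched items, including $u^*$, and leaves them all in the same state.

To each of these items other than $u^*$, attach a disjoint copy of $(D_b,v_b)_{b>a}$ in which that item plays the role of $u^*$. Now all $1+k_{i_a}$ items get weight $h_a$. If $v_a$ is deleted, they all get weight $h_{a+1}$. Therefore $|h_a-h_{a+1}|\le(1+k_{i_a})^{-1/p}$. Sum over $a$. ∎

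### 3.2 Many passes

Fix the policy and $g$. Let $M$ be the largest power of two with $2M\le\Delta_0$. A *chain* of length $n$ is a sequence
$$\tau=(c_1,b_1;\ \dots;\ c_n,b_n),$$
where $1\le c_t\le g$ and each $b_t\le M$ is a power of two. It defines a database $D(\tau)$ as follows.

- There are $M$ items $(t,1),\dots,(t,M)$ at each *level* $t\in[n]$.
- For each $t$, split $[M]$ into intervals of length $b_t$. For each interval $I$ there is a user, called a *level-$t$ link*, who holds $\{t\}\times I$. If $t<n$, it also holds $\{t+1\}\times I$.
- Each level-$t$ item has $c_t-1$ further holders, called *extras*, who hold no other item of any level.
- Every set is padded with singletons to size $\Delta_0$.
- The links of odd levels come first in the list, then the extras, then the links of even levels.

Give each link its level as its type. The type of an extra is its level together with its rank among the extras of its item. The type of an item is its level, or the type of its owner if it is padding. By Lemma 2.2, all level-1 items have the same weight, which we call $h(\tau)$. The database $D(g,1)$ consists of $M$ disjoint copies of $S_g$, so we must bound $h(g,1)$.

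Define $\tau^-$ by replacing the last pair of $\tau$ with $(c_n-1,1)$ if $c_n\ge2$, and by dropping that pair otherwise.

**Lemma 3.1.** Let $\tau$ be a chain of length $n$ with $c_1\ge2$.

1. If $b_n=M$, then $|h(\tau)-h(\tau^-)|\le M^{-1/p}$.
2. If $n\ge2r$, then $h(\tau)=h(\tau^-)$.
3. (Reflection.) If $b_n=2b\ge2$, then $h(\tau)=h(\tau^*)$, where $\tau^*$ is the chain of length $2n$ given by
$$\tau^*=(c_1,b_1;\dots;c_{n-1},b_{n-1};\ c_n,b;\ c_n,b_{n-1};\dots;c_2,b_1;\ c_1-1,1).$$
For $n=1$ this means $\tau^*=(c_1,b;\,c_1-1,1)$.

*Proof.* Deleting all level-$n$ links from $D(\tau)$ leaves a database isomorphic to $D(\tau^-)$. Indeed, if $c_n\ge2$, an extra of each level-$n$ item takes over as its link: the first extra if $n$ is odd, and the last if $n$ is even. If $c_n=1$, the level-$n$ items become padding.

(1) There is only one level-$n$ link. Deleting it changes each of the $M$ level-1 weights from $h(\tau)$ to $h(\tau^-)$.

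(2) A sequence of users leading from a level-$n$ link to a level-1 item must visit links of levels $n,n-1,\dots,1$ in this order. Getting from an even level to an odd level takes a backward step. So there are at least $\lfloor n/2\rfloor\ge r$ backward steps. Apply Lemma 2.1 to each deletion in turn.

(3) Assign types in $D(\tau^*)$ by folding it at its level-$n$ links. For $t\le n$:

- the items and extras of levels $t$ and $2n+1-t$ get the types of the level-$t$ items and extras of $D(\tau)$;
- the links of levels $t$ and $2n-t$ get the type of the level-$t$ links.

The level-$2n$ links remain. Each holds one item besides its padding and is that item's last holder. Give them the type of the last level-1 extra. Padding is again typed by its owner.

Levels $t$ and $2n-t$ have the same parity, so every item has the same sequence of holder types as its counterpart in $D(\tau)$. A level-$n$ link holds $b$ items at each of levels $n$ and $n+1$, which makes $2b$ items of type $n$, as in $D(\tau)$. The counts for all other users agree by construction. Lemma 2.2 applies. ∎

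*Proof of Theorem 1.2.* A lone user gives equal weights to its $\Delta_0$ items, so $h(1,1)\le M^{-1/p}$. Since $M>\Delta_0/4$, this settles $g=1$.

For $g\ge2$, let $\gamma_n$ be the maximum of $|h(\tau)-h(\tau^-)|$ over chains of length $n$ with $c_1\ge2$. By Lemma 3.1(2), $\gamma_n=0$ for $n\ge2r$.

Suppose $\tau$ ends in $(c_n,2b)$. Applying the operation $(\cdot)^-$ repeatedly to $\tau^*$ leads to the chain $\tau$ with $2b$ replaced by $b$. The operation is applied at most $g$ times at each length $n+1,\dots,2n$. So, by Lemma 3.1(3), doubling $b_n$ changes $h$ by at most $g\sum_{t>n}\gamma_t$.

At most $\lambda=\log_2M$ doublings bring $b_n$ to $M$, and $\tau^-$ does not depend on $b_n$. Lemma 3.1(1) now gives
$$\gamma_n\le M^{-1/p}+g\lambda\sum_{t>n}\gamma_t .$$
By downward induction, $\gamma_n\le M^{-1/p}(1+g\lambda)^{2r-1-n}$ for $n<2r$. Hence
$$h(g,1)\le(g-1)\gamma_1+h(1,1)\le g\,(1+g\lambda)^{2r-2}M^{-1/p}.$$
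Finally, $1+g\lambda\le g\log_2(2M)\le g\log_2\Delta_0$. ∎

To be released with probability $1/2$, the core needs weight greater than $1$. For $g=\mathrm{polylog}(\Delta_0)$, this forces $r=\Omega(\log\Delta_0/\log\log\Delta_0)$.

## 4 Slow Start policy

In this section we prove Theorem 1.3. Each user has a weight $x_i=e^{z_i}\le1$, which starts small and grows as long as the user's load is small. For $u\in W_i$, define
$$s_u=\sum_{j:\,u\in W_j}x_j,\qquad y_{iu}=\frac{x_i(s_u-x_i)}{1+s_u},\qquad y_i=\sum_{u\in W_i}y_{iu},\qquad G[u]=\sum_{i:\,u\in W_i}y_{iu}.$$
We call $y_i$ the *load* of user $i$. Note that $0\le y_{iu}\le x_i$, and that $y_{iu}=0$ when $u$ is a singleton.

> **Algorithm 1: Slow Start**
>
> 1. Set $z_i\leftarrow-\ln\Delta_0$ for every user $i$.
> 2. Repeat $T=\lceil8\ln\Delta_0\rceil$ times: set $z\leftarrow F(z)$, where $F_i(z)=\min\{0,\ z_i+\frac14-\frac{y_i(z)}{8m}\}$.
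> 3. Output $H=G/\big(2(T+1)(8m)^{1/p}\big)$.

This is a $(T+1)$-pass anonymous policy. In each pass after the first, a user computes its new weight from the sums $s_u$ of the previous pass. In every pass it adds $x_i$ and $x_i^2$ to fresh sums on its items. At the end, $G[u]=(s_u^2-\sum_ix_i^2)/(1+s_u)$. The order of the users plays no role.

### 4.1 Privacy analysis of Slow Start

Write $\partial_i=\partial/\partial z_i$.

**Lemma 4.1.** Let $z\le0$ and $u\in W_i$, and let $j$ range over the other holders of $u$. All partial derivatives of $y_{iu}$ are nonnegative, and:

1. $\frac12y_{iu}\le\partial_iy_{iu}\le y_{iu}$ and $\sum_j\partial_jy_{iu}\le y_{iu}$;
2. $\sum_j\partial_iy_{ju}\le\partial_iy_{iu}$;
3. deleting user $i$ increases no $y_{ju}$ and lowers $\sum_jy_{ju}$ by at most $y_{iu}$.

*Proof.* Put $q=s_u-x_i=\sum_jx_j$. Direct differentiation gives
$$\partial_iy_{iu}=\frac{x_iq(1+q)}{(1+s_u)^2},\qquad \partial_jy_{iu}=\frac{x_ix_j(1+x_i)}{(1+s_u)^2},\qquad \partial_iy_{ju}=\frac{x_ix_j(1+x_j)}{(1+s_u)^2}.$$
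Part (1) follows from $\frac12\le\frac{1+q}{1+s_u}\le1$ and $x_i\le s_u$. Part (2) follows from $x_j\le q$. For (3), integrate (2) as $x_i$ goes from $0$ to its actual value. ∎

**Lemma 4.2.** Let $\mathcal I=\{z\le0:\ y_i(z)\le8m\text{ for all }i\}$. Then $F(\mathcal I)\subseteq\mathcal I$, and for $z,z'\in\mathcal I$,
$$\|F(z)-F(z')\|_1\le\|z-z'\|_1,\qquad \|G(z)-G(z')\|_p\le2(8m)^{1/p}\|z-z'\|_1 .$$

*Proof.* We first prove invariance. A user with no shared item always has load zero. For any other user $i$, put $w=y_i(z)/m\le8$ and move along the segment from $z$ to $F(z)$. No coordinate grows by more than $1/4$. So, by Lemma 4.1(1), the other users raise $\ln y_i$ by at most $1/4$.

If $w\le2$, user $i$ raises $\ln y_i$ by at most another $1/4$, and the new value of $w$ is at most $2e^{1/2}<8$. If $w\ge2$, then $z_i$ falls by $(w-2)/8$, which lowers $\ln y_i$ by at least $(w-2)/16$. The new value is then at most $we^{(6-w)/16}$. This expression increases on $[2,8]$ and is below $8$ at $w=8$.

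For the two inequalities, note that $\mathcal I$ is closed under decreasing coordinates. Join $z$ and $z'$ by two segments through their coordinatewise minimum. This path lies in $\mathcal I$ and has $\ell_1$-length $\|z-z'\|_1$. It is therefore enough to bound the columns of the Jacobians on $\mathcal I$.

On $\mathcal I$ we have $0\le\partial_iy_i\le y_i\le8m$. So column $i$ of the Jacobian of $z\mapsto z-y(z)/(8m)$ has $\ell_1$-norm
$$1-\frac{\partial_iy_i}{8m}+\sum_{j\ne i}\frac{\partial_iy_j}{8m}\le1,$$
by Lemma 4.1(2). Adding a constant and truncating at $0$ do not increase distances.

Next, $0\le\partial_iG[u]\le2y_{iu}$ for $u\in W_i$, and $\partial_iG[u]=0$ otherwise. The numbers $y_{iu}$ lie in $[0,1]$ and sum to at most $8m$, so their $\ell_p$-norm is at most $(8m)^{1/p}$. ∎

We can now bound the sensitivity. The initial loads are at most $1$, so all iterates lie in $\mathcal I$. Let $D_2=D_1-v$, and let $F$, $G$ and $\mathcal I$ refer to $D_2$. Let $z^t$ be the iterates on $D_2$, and let $\bar z^t$ be the iterates on $D_1$ with coordinate $v$ removed.

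By Lemma 4.1(3), $\bar z^t\in\mathcal I$, and the presence of $v$ changes the other loads by at most $y_v\le8m$ in total. Hence $\|\bar z^{t+1}-F(\bar z^t)\|_1\le1$. By Lemma 4.2 and induction, $\|\bar z^T-z^T\|_1\le T$, and so
$$\|G(\bar z^T)-G(z^T)\|_p\le2T(8m)^{1/p}.$$
The final unnormalized histogram on $D_1$ differs from $G(\bar z^T)$ only at items $u\in W_v$, and there by at most $2y_{vu}$. This adds at most $2(8m)^{1/p}$. So $H$ has $\ell_p$-sensitivity at most $1$.

### 4.2 Utility of Slow Start

An $m$-light user always has load at most $m$. Its coordinate $z_i$ therefore grows by at least $1/8$ per step until it reaches $0$, where it stays. So it ends with $x_i=1$. If $u$ has $\ell$ such holders, monotonicity gives
$$G[u]\ge\frac{\ell(\ell-1)}{\ell+1}\ge\ell-2 .$$
This completes the proof of Theorem 1.3. ∎

## 5 Privacy implies many passes

We now allow names and randomness. The argument uses finitely many databases, so we fix finite pools of user and item names large enough for all of them. Before running the algorithm, we permute each pool uniformly at random. This preserves privacy and locality, and makes the output distribution invariant under isomorphisms. Let $f(D,u)$ be the resulting probability that $u$ is released.

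In this section every database is a forest, every set has size $\Delta_0$, and every item has at most $g$ holders.

**Definition 5.1.** A user $w$ is *$n$-far* from a shared item $u$ if the path between them is $u=u_1,w_1,u_2,\dots,u_n,w_n=w$ and satisfies the following. For odd $t$, user $w_t$ is the first holder of each item next to it on the path. For even $t$, it is the last holder.

A sequence of users from $w$ to a holder of $u$ must visit $w_n,\dots,w_1$, and so has at least $\lfloor n/2\rfloor$ backward steps. By Lemma 2.1, deleting a user who is $2r$-far from $u$ does not change $f(D,u)$.

Let $w$ be $n$-far from $u$, and let $P$ be the component of $u$ in $D-w$. If $w$ has at least $k-1$ singletons, we define $D^{(k)}$ as follows. Add $k-1$ copies of $P$, placing each copied user next to its original in the list. Then replace $k-1$ singletons of $w$ by the copies of $u_n$. The $k$ copies of $P$, including the original, are interchangeable in $D^{(k)}$.

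We can *detach* a new copy by deleting the holders of its copy of $u_n$ other than $w$. We always delete the last remaining holder if $n$ is odd, and the first if $n$ is even. This takes at most $g-1$ deletions, and each deleted user is $(n+1)$-far from $u$ at that moment. Detaching all the new copies restores the component of $u$ in $D$.

**Lemma 5.1.** If $k\le(\varepsilon/\delta)^2$, then $|f(D^{(k)},u)-f(D-w,u)|\le4\varepsilon/\sqrt k$.

*Proof.* Let $D_1$ consist of $D^{(k)}$ and $k$ more isolated copies of $P$. Let $D_2=D_1-w$. Let $X_j$ and $X_j'$ indicate that $u$ is released in the $j$-th attached copy and the $j$-th isolated copy, respectively. Put $Z=\frac1k\sum_j(X_j-X_j')$. Then
$$\mathbb E_{D_1}Z=f(D^{(k)},u)-f(D-w,u).$$

In $D_2$, exchanging the two $j$-th copies is an automorphism. It negates the $j$-th term of $Z$ and fixes the others. Hence $\mathbb E_{D_2}Z=0$ and $\mathbb E_{D_2}Z^2\le1/k$. So under $D_2$ the positive and negative parts of $Z$ have a common mean $\mu\le1/(2\sqrt k)$.

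Both parts take values in $[0,1]$. Applying differential privacy to each gives
$$|\mathbb E_{D_1}Z|\le(e^\varepsilon\mu+\delta)-e^{-\varepsilon}(\mu-\delta)\le\frac{\sinh\varepsilon}{\sqrt k}+2\delta\le\frac{4\varepsilon}{\sqrt k}.\qquad∎$$

*Proof of Theorem 1.4.* Suppose $(15g)^{3^{2r-1}}\le K$. Set $k_1=(40g)^2$ and $k_{n+1}=4g^2k_n^3$. Then $2gk_{n+1}=(2gk_n)^3$, so
$$1+\sum_{n<2r}k_n\le2gk_{2r-1}=(3200g^3)^{3^{2r-2}}\le K.\tag{1}$$

We claim the following for $n\le2r$. If $w$ is $n$-far from $u$, and every user holds at most $1+\sum_{t<n}k_t$ shared items, then
$$|f(D,u)-f(D-w,u)|\le8\varepsilon/\sqrt{k_n}.$$

We use downward induction. For $n=2r$ the difference is zero. For $n<2r$, inequality (1) shows that $D^{(k_n)}$ exists and that Lemma 5.1 applies. Forming $D^{(k_n)}$ raises the largest number of shared items per user by less than $k_n$. So the claim for $n+1$ applies to each of the at most $gk_n$ deletions that detach the new copies. Therefore
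$$|f(D,u)-f(D-w,u)|\le\frac{4\varepsilon}{\sqrt{k_n}}+gk_n\cdot\frac{8\varepsilon}{\sqrt{k_{n+1}}}=\frac{8\varepsilon}{\sqrt{k_n}}.$$

Now repeatedly delete the first user of $S_g$ until one user is left. Each deleted user is $1$-far from the core. With one user left, the core is released with probability at most $\delta$, by comparison with the empty database. Since $\delta\le K^{-1/2}<1/20$,
$$f(S_g,\text{core})\le g\cdot\frac{8\varepsilon}{40g}+\delta<\frac14 .$$
So the original algorithm fails on some naming of $S_g$, and its quorum exceeds $g$.

For $r=1$ we may assume $K\ge1$. Detaching has no effect in this case, so we can use Lemma 5.1 directly with $k=\lfloor K\rfloor$. This gives $f(S_g,\text{core})\le4g\varepsilon/\sqrt{\lfloor K\rfloor}$, which implies the stated bound. ∎

### 5.1 Laplace policies without anonymity

The same construction extends the case $p=1$ of Theorem 1.2 to all local algorithms, at the cost of a factor $r$.

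**Proposition 5.1.** Let $\Delta_0\ge2r$. Suppose an $r$-pass local algorithm computes a histogram of $\ell_1$-sensitivity at most $1$ for every seed. Then, for some naming of $S_g$,
$$\mathbb E\,|H[\text{core}]|\le\frac{4rg}{\Delta_0}(g\log_2\Delta_0)^{2r-2}.$$

*Proof.* Redefine $f(D,u)=\mathbb E|H[u]|$, with random names as above. This vector also has $\ell_1$-sensitivity at most $1$. Put $k=\lfloor\Delta_0/(2r)\rfloor$, $\beta_{2r}=0$ and $\beta_n=1/k+(g-1)\beta_{n+1}\log_2\Delta_0$.

Suppose every user holds at most $1+(n-1)k$ shared items. Let $R$ be a set of items in one component of $D-w$, with $w$ being $n$-far from each of them. We claim that deleting $w$ changes $f$ on $R$ by at most $\beta_n$ in $\ell_1$-norm. This holds for $n=2r$, and we again induct downward.

Deleting $w$ from $D^{(k)}$ changes the $k$ copies of $R$ equally, so it changes each by at most $1/k$. Next, pass from $D^{(j+1)}$ to $D^{(j)}$ by detaching one copy. Apply the claim for $n+1$ to the union of the $j$ remaining copies of $R$. Their total change is at most $(g-1)\beta_{n+1}$, and by symmetry a $1/j$ fraction of it falls on $R$. Since $\sum_{j<k}1/j\le\log_2\Delta_0$, the claim follows.

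For a lone user, symmetry gives $f\le1/\Delta_0$. Hence $f(S_g,\text{core})\le g\beta_1\le(g/k)(g\log_2\Delta_0)^{2r-2}$. Finally, $k\ge\Delta_0/(4r)$. ∎

## 6 Release and Prune algorithm

In this section we prove Theorem 1.5. For a large absolute constant $C$, set
$$\sigma=\frac{2r}\varepsilon\sqrt{2\ln\frac{5r}\delta},\qquad L=\frac{Cr}\varepsilon\ln\frac{2r\Delta_0}{\varepsilon\delta},\qquad B_t=6L^2m^2\Delta_0^{2^{1-t}},\qquad N_t=(B_t/L)^2 .$$
Then $N_t\le N_1$, and
$$N_1\ge2B_1\Delta_0,\qquad N_{t+1}=6m^2B_t,\qquad 6N_1e^{-L^2/(2\sigma^2)}\le\frac\delta{4r}.\tag{2}$$
The last inequality holds for large $C$ because $N_1\le36L^2\Delta_0^6$. Below, $\nu_t$ denotes a fresh sample of $\mathcal N(0,\sigma^2N_t)$, clipped to $[-B_t,B_t]$.

> **Algorithm 2: Release and Prune**
>
> All users start active. For $t=1,\dots,r$:
>
> 1. *Release.* Give each unreleased item a score. For $t=1$, the score is its number of holders. For $t>1$, it is the largest number of disjoint pairs $\{i,j\}$ of its active holders with $|W_i\cap W_j|\le m$. Release the item if its score plus $\nu_t$ exceeds $B_t$.
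> 2. *Prune* (if $t<r$). The degree of an active user is the number of other active users with whom it shares an unreleased item. Simultaneously deactivate all users whose degree plus $\nu_t$ exceeds $5mB_t$.

This is an $r$-pass local algorithm. In pass 1, each user writes its name and its set on its items. The noise is read from the seed, indexed by name and step. So each release decision is a function of the seed and the item's state. In pass $t+1$, each user performs its own pruning step $t$ and records the result on its items. The order of the users again plays no role.

### 6.1 Privacy analysis of Release and Prune

Let $D_2=D_1-v$. The *transcript* records, step by step, the released items and the deactivated users other than $v$. On $D_2$, we may give score zero to the items held only by $v$, since an item of score zero is never released.

Fix the noise values used to prune $v$. Then the transcript so far determines whether $v$ is active in the run on $D_1$.

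**Claim 6.1.** Fix a transcript prefix that is possible on $D_1$ or on $D_2$, and suppose the next step belongs to stage $t$. The scores in this step, or the degrees of users other than $v$, differ between the two databases in at most $N_t$ coordinates. Each differs by at most $1$.

*Proof.* One user changes a count, a maximum matching size or a degree by at most $1$.

In stage 1, user $v$ affects at most $\Delta_0\le N_1$ scores. After the first release, every unreleased item has at most $2B_1$ holders other than $v$. So $v$ affects at most $2B_1\Delta_0\le N_1$ degrees.

In stage $t+1$, an inactive $v$ affects nothing. An active $v$ had degree at most $5mB_t+B_t\le6mB_t$ in stage $t$, and degrees never increase. So it affects at most $6mB_t$ degrees. It affects a score only if the item lies in $W_v\cap W_j$ for one of these at most $6mB_t$ users $j$, with $|W_v\cap W_j|\le m$. There are at most $6m^2B_t=N_{t+1}$ such items. ∎

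Without clipping, Proposition 2.1 would make each step $(\frac\varepsilon{2r},\frac\delta{4r})$-DP for this pair of databases. Coordinates that agree have the same distribution in both runs and can be ignored. Among the others, clipping occurs with probability at most $2N_1e^{-L^2/(2\sigma^2)}$. Since $1+e^{\varepsilon/(2r)}\le3$, clipping adds at most $\frac\delta{4r}$ to the second privacy parameter, by (2).

There are fewer than $2r$ steps. By basic adaptive composition [DR14], the two transcript distributions satisfy both $(\varepsilon,\delta)$ inequalities. Averaging over the noise of $v$ preserves these inequalities, and the output is a function of the transcript.

### 6.2 Utility of Release and Prune

In an $m$-light database, $|W_i\cap W_j|\le m$ for all $i\ne j$. Suppose all users are active in stage $t$. An item with $c$ holders then has score at least $\lfloor c/2\rfloor$. If it remains unreleased, its score is at most $2B_t$, and so $c\le4B_t+1$. All degrees are therefore at most $4mB_t$, and nobody is pruned.

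By induction, every item with more than $4B_r+1$ holders is released with probability $1$. This proves Theorem 1.5. ∎

Taking $r=\lceil\log_2\log_2\Delta_0\rceil+1$ makes $\Delta_0^{2^{1-r}}\le2$. This gives the last entry of the table in Section 1.

## 7 Conclusions and open problems

One pass lets a policy stop spending on popular items. For local algorithms that are private under every fixed order, it takes a growing number of passes to stop spending on singletons. With fixed $\varepsilon$ and $\delta=\Delta_0^{-\Theta(1)}$, this number is nearly logarithmic in $\Delta_0$ for anonymous policies with the usual noise and threshold, and doubly logarithmic in general. Theorem 1.1 has no hidden constants. The multi-pass results are asymptotic, and we make no claim about their effect at values such as $\Delta_0=100$.

A factor of $\log\log\Delta_0$ remains between the pass bounds from Theorems 1.2 and 1.3. We do not know whether anonymity can be dropped from Theorem 1.2 when $p=2$. It would also be interesting to know whether fewer passes suffice for algorithms whose privacy relies on a secret random order, which our lower bounds do not cover.
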